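# A SHORT CONVERGENCE PROOF FOR NEAR-LINEAR WIDTH ReLU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper states that gradient descent (GD) trains a two-layer ReLU network of width $\widetilde\Omega(Nn/\lambda)$ in $O(n\kappa\log\frac1\epsilon)$ iterations from an unbalanced Gaussian initialization. Here $N$ is the sample size, $n$ is the output dimension, and $\lambda$ and $\kappa$ are the least eigenvalue and condition number of the neural tangent kernel (NTK). We give a short proof in which one bound on the Jacobian replaces the expansion of the residual dynamics and all the separate error estimates. It keeps the width and step size, and improves the iteration count to $O(\kappa\log\frac1\epsilon)$. The same bound gives $O(\sqrt\kappa\log\frac1\epsilon)$ iterations for Nesterov's accelerated gradient (NAG) and covers low-rank responses. One hypothesis has to be corrected: the printed condition on the ratio of the layer scales admits a counterexample. We replace it by a stability condition that the original proof already requires, and determine the correct ratio up to a logarithmic factor.

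## 1 INTRODUCTION

Gradient methods fit the training data once a neural network is wide enough, and much work has gone into finding how wide that is. For two-layer ReLU networks in the NTK regime, the sufficient width fell from order $N^6\lambda^{-4}$ (Du et al., 2018) to $N^4\lambda^{-4}$ (Song & Yang, 2019) and then to $N^2\lambda^{-2}$ (Munteanu et al., 2022). The paper *Convergence of Near-Linear Width ReLU Networks with Unbalanced Initialization*, cited below as [NLW], reaches $\widetilde\Omega(Nn/\lambda)$ with vector outputs and both layers trained.

The proof in [NLW] compares the residual with a linear system driven by the initial hidden-layer kernel. It then bounds the kernel shift, the output-layer kernel, the activation changes and several second-order terms one by one. We avoid this expansion. A GD step changes the residual by exactly $-\eta\bar JJ^\top\mathbf r$, where $J$ is the current Jacobian and $\bar J$ is its average along the step. It is enough to keep both near the initial Jacobian, to within a small fraction of its least singular value.

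Our contributions are the following.

- **A short proof for GD.** The argument consists of one probabilistic lemma, two deterministic estimates and one descent inequality (Theorem 3.1, Appendices B–D). Its only non-elementary input is the matrix Chernoff inequality.
- **Acceleration and low rank from the same estimates.** NAG needs one further computation with $2\times2$ matrices (Theorem 3.2). Low-rank responses need a change of basis (Theorem 4.1).
- **A necessary correction.** Theorems 3.1 and 3.2 of [NLW] are false as printed, because their hypotheses allow the prescribed step size to be unstable (Proposition 3.3). We correct the responsible condition and weaken the other two scaling conditions.

Table 1: Widths and iteration counts, omitting the factor $\log\frac1\epsilon$. Here $r$ and $\kappa_Y$ are the rank and condition number of the response matrix.

| Algorithm | Width | Rate listed in [NLW] | Rate proved here |
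|---|---|---|---|
| GD | $\widetilde\Omega(Nn/\lambda)$ | $O(n\kappa)$ | $O(\kappa)$ |
| NAG | $\widetilde\Omega(Nn/\lambda)$ | $O(\sqrt{n\kappa})$ | $O(\sqrt\kappa)$ |
| NAG, low rank | $\widetilde\Omega(Nr\kappa_Y^2/\lambda)$ | $O(\sqrt{r\kappa}\,\kappa_Y)$ | $O(\sqrt\kappa\,\kappa_Y)$ |

### 1.1 ADDITIONAL RELATED WORKS

**Jacobians and lazy training.** The closest antecedent of our argument is the work of Oymak & Soltanolkotabi (2019; 2020). We take from it the averaged Jacobian and the strategy of controlling the Jacobian rather than the kernel. Bounding activation changes by Gaussian anti-concentration follows Du et al. (2018). Our addition is to count these changes in pairs, which reaches the width and scalings of [NLW] for GD and NAG at once. Coupled initialization appears in Daniely (2020) and Munteanu et al. (2022). Our counterexample uses the large-scale limit of Chizat et al. (2019).

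**Width and NTK eigenvalues.** Matrix Chernoff bounds for the initial kernel are used by Karhadkar et al. (2024) and [NLW], among others. We whiten the summands first, as in spectral sparsification (Spielman & Srivastava, 2011), and this removes $n$ from the rate. The observation that a large least eigenvalue forces the inputs apart also appears in Karhadkar et al. (2024).

**Acceleration and low rank.** Momentum for wide ReLU networks is analyzed by Wang et al. (2021), Liu et al. (2022) and Liao & Kyrillidis (2024). Our contracting norm adapts the classical potential for Nesterov's method (see Bansal & Gupta, 2019). The sketched initialization and its invariant subspace are due to [NLW].

## 2 PRELIMINARIES

We write $\|\cdot\|$ for Euclidean and spectral norms, $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue, and $\preceq$ for the semidefinite order. The inputs are $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and the responses are $Y=(y_1,\dots,y_N)\in\mathbb R^{n\times N}$. The parameter $\theta=(V,W)$ consists of $V\in\mathbb R^{n\times2m}$ and $W\in\mathbb R^{d\times2m}$, with columns $v_i$ and $w_i$. With $\sigma=\max(\cdot,0)$, the residual and the loss are

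$$\mathbf r(\theta)=\operatorname{vec}\big(V\sigma(W^\top X)-Y\big),\qquad \mathcal L(\theta)=\tfrac12\|\mathbf r(\theta)\|^2.$$

**Assumption 2.1.** Every sample has $\|x_j\|=1$ and $\|y_j\|\le1$.

### 2.1 GRADIENT DESCENT AND NESTEROV'S METHOD

Define the Jacobian $J(\theta)$ through its transpose. For $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$,

$$[J(\theta)^\top z]_{v_i}=\sum_j\sigma(w_i^\top x_j)\,z_j,\qquad [J(\theta)^\top z]_{w_i}=\sum_j\mathbb 1[w_i^\top x_j\ge0]\,(v_i^\top z_j)\,x_j. \tag{1}$$

The (sub)gradient is $\nabla\mathcal L(\theta)=J(\theta)^\top\mathbf r(\theta)$. Starting from $\theta_{-1}=\theta_0$, NAG iterates

$$\theta_{t+1}=(1+\beta)\big(\theta_t-\eta\nabla\mathcal L(\theta_t)\big)-\beta\big(\theta_{t-1}-\eta\nabla\mathcal L(\theta_{t-1})\big), \tag{2}$$

and GD is the case $\beta=0$. We put $\mathbf r_t=\mathbf r(\theta_t)$ and $J_0=J(\theta_0)$.

### 2.2 LIMITING AND INITIAL KERNELS

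For $w\in\mathbb R^d$, let $B(w)$ be the Gram matrix of the vectors $\mathbb 1[w^\top x_j\ge0]\,x_j$. The limiting NTK is $\overline K=\mathbb E\,B(w)$ for $w\sim\mathcal N(0,I_d)$.

**Assumption 2.2.** The eigenvalue $\lambda:=\lambda_N(\overline K)$ is positive.

Write $\Lambda=\lambda_1(\overline K)$ and $\kappa=\Lambda/\lambda$. The diagonal entries of $\overline K$ equal $\frac12$, so $\lambda\le\frac12\le\Lambda$. By (1), the full initial kernel is $H_0:=J_0J_0^\top=K_0+G_0$, where

$$K_0=\sum_{i=1}^{2m}B(w_{i,0})\otimes v_{i,0}v_{i,0}^\top,\qquad G_0=\big(\sigma(X^\top W_0)\sigma(W_0^\top X)\big)\otimes I_n.$$

Let $\mu=\lambda_{Nn}(K_0)$. We call a number $L\ge\lambda_1(K_0)$ **admissible** if $\lambda_1(H_0)\le\frac54L$. In particular, $L=\lambda_1(H_0)$ is always admissible.

## 3 RESULTS FOR GENERAL VECTOR RESPONSES

The initialization of [NLW] is

$$V_0=(c_1\Phi,-c_1\Phi),\qquad W_0=(c_2\Psi,c_2\Psi), \tag{3}$$

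where $\Phi\in\mathbb R^{n\times m}$ and $\Psi\in\mathbb R^{d\times m}$ are independent standard Gaussian matrices with columns $\phi_i$ and $\psi_i$. The initial output vanishes, so $\|\mathbf r_0\|\le\sqrt N$.

Fix $\delta\in(0,1)$ and set $\ell=C\log(2m/\delta)$, where $C$ is a sufficiently large absolute constant. Our width and scaling conditions are

$$m\ge\ell^3\,\frac{Nn}{\lambda}, \tag{4}$$

$$\frac{c_1^3}{c_2}\ge\frac{\sqrt N}{\sqrt n\,\lambda},\qquad c_1c_2\ge\frac{\sqrt{Nn}}{\lambda}. \tag{5}$$

Since $1/\lambda\le2\kappa$, condition (4) holds for all $m\ge C'(Nn/\lambda)\log^3(2Nn\kappa/\delta)$, with $C'$ absolute. Condition (5) follows from the first and third scaling conditions of [NLW], in both their GD and NAG forms, and needs no logarithmic factors.

**Theorem 3.1** (General vector responses, GD). *Assume (3)–(5). With probability at least $1-\delta$, GD with step size $\eta=1/L$, for any admissible $L$, satisfies*

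$$\mathcal L(\theta_t)\le\Big(1-\frac{\mu}{2L}\Big)^t\mathcal L(\theta_0)\qquad\text{for all }t\ge0.$$

*On the same event $\lambda_1(K_0)/\mu\le6\kappa$, and the choice $L=\lambda_1(K_0)$ is admissible if*

$$c_1/c_2\ge4\sqrt{\ell N/\Lambda}. \tag{6}$$

*Whenever this choice is admissible, it gives $\mathcal L(\theta_T)\le\epsilon\mathcal L(\theta_0)$ after $T=\lceil12\kappa\log\frac1\epsilon\rceil$ iterations.*

Acceleration holds under the same hypotheses.

**Theorem 3.2** (General vector responses, NAG). *On the same event, let $L$ be admissible and put $q=\sqrt{\mu/L}$. NAG with $\eta=1/L$ and $\beta=\frac{1-q}{1+q}$ satisfies*

$$\|\mathbf r_t\|\le24\,(1-q/8)^t\,\|\mathbf r_0\|\qquad\text{for all }t\ge0.$$

*If $L=\lambda_1(K_0)$ is admissible, for instance under (6), it therefore reaches relative loss $\epsilon\le\frac12$ in $O(\sqrt\kappa\log\frac1\epsilon)$ iterations.*

In place of (6), [NLW] prints $c_1/c_2\ge\widetilde\Omega(\sqrt{d/n}/\kappa(K_0))$ for GD and $c_1/c_2\ge\widetilde\Omega(\sqrt{d/n})$ for NAG, where $\kappa(K_0)=\lambda_1(K_0)/\mu$. Neither suffices. In fact (6) is sharp up to a factor $O(\sqrt\ell)$ for every input matrix.

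**Proposition 3.3** (Necessity of the ratio condition). *Assume (3) and (4), and let every $y_j$ be the first coordinate vector. Fix $T\ge1$ and a ratio $c_1/c_2\le\frac19\sqrt{N/\Lambda}$. Run GD or NAG as above with $L=\lambda_1(K_0)$. Then*

$$\liminf_{c_1\to\infty}\ \mathbb P\big(\mathcal L(\theta_t)\ge2\mathcal L(\theta_0)\text{ for }1\le t\le T\big)\ge1-\delta-\frac{23}m.$$

For a counterexample to the printed theorems, take $N=n=d$ large, $X=I_d$, $m=d^3$, $\delta=\frac14$ and $c_1/c_2=d^{1/4}$. Then $\overline K=\frac12I$. The printed ratio conditions hold, and so do the other scaling conditions once $c_1$ is large. The claimed iteration count does not depend on $c_1$, yet with probability above $\frac12$ the loss exceeds its initial value throughout that period.

**Remark 3.4.** Admissibility asks for less than the original proof does. Appendix G.5 of [NLW] requires each bracketed term of its equation (16) to be below $\frac1{20}$. In its notation, one such term is $6mC_W^2/L\ge3\|G_0\|/L$. That proof thus needs $\|G_0\|\le\lambda_1(K_0)/60$, which makes $\lambda_1(K_0)$ admissible. The requirement is lost in its equation (26), where this term acquires an extra small factor $R_2/c_2$.

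**Remark 3.5.** Jensen's inequality gives $\overline K\succeq\frac14X^\top X$, hence $\Lambda\ge N/(4d)$. So (6) holds whenever $c_1/c_2\ge8\sqrt{\ell d}$. One can also keep the printed hypotheses and use $L=\lambda_1(H_0)$, in which case both methods converge linearly. Under the printed NAG condition, in the form $c_1/c_2\ge\sqrt{\ell d/n}$, the bounds (7) below give $L/\mu\le22n\kappa$. This recovers the printed rate $O(\sqrt{n\kappa}\log\frac1\epsilon)$.

### 3.1 PROOF OVERVIEW FOR GENERAL RESPONSES

We exhibit a convex region on which the Jacobian is nearly constant. The residual decays while the iterates are in this region, and its decay keeps them there. Put

$$\tau=\frac{\ell\sqrt N}{m}\le1,\qquad \rho=\tau c_1\sqrt n,\qquad \gamma=10^{-3},$$

$$\mathcal D=\big\{\theta:\ \|v_i-v_{i,0}\|\le\rho\ \text{ and }\ \|w_i-w_{i,0}\|\le\min(\rho,\tau c_2)\ \text{ for all }i\big\}.$$

#### 3.1.1 INITIAL CONDITION

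Within $\mathcal D$, neurons $i$ and $m+i$ can change activation only on the samples in

$$F_i=F_{m+i}=\{j:|\psi_i^\top x_j|\le\tau\}.$$

The next lemma, proved in Appendix B, contains all the probability that the theorems need.

**Lemma 3.6** (Initialization). *Under (3) and (4), the following hold together with probability at least $1-\delta$.*

*(a) All entries of $\Phi$ and $\Psi^\top X$ have absolute value at most $\sqrt\ell$.*

*(b) $\frac12c_1^2m\,\overline K\otimes I_n\preceq K_0\preceq3c_1^2m\,\overline K\otimes I_n$.*

*(c) For every $j$, the sum $Z_j:=\sum_{i=1}^m|F_i|\,\mathbb 1[j\in F_i]$ is at most $9\ell N$.*

From now on we work on this event. Parts (a) and (b) give

$$\mu\ge\tfrac12c_1^2m\lambda,\qquad \tfrac12c_1^2m\Lambda\le\lambda_1(K_0)\le3c_1^2m\Lambda,\qquad \|G_0\|\le\|W_0^\top X\|_{\rm F}^2\le2c_2^2\ell mN. \tag{7}$$

#### 3.1.2 CONTROLLING THE JACOBIAN AND THE WEIGHTS

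Both of the following lemmas are read off from (1) in Appendix C. The first uses the width, and the second uses the scaling.

**Lemma 3.7** (Jacobian shift). *Every $\theta\in\mathcal D$ has $\|J(\theta)-J_0\|\le\gamma\sqrt\mu$. Consequently, for $\theta,\theta'\in\mathcal D$ there is a matrix $\bar J$ with*

$$\mathbf r(\theta')-\mathbf r(\theta)=\bar J(\theta'-\theta),\qquad\|\bar J-J_0\|\le\gamma\sqrt\mu.$$

**Lemma 3.8** (Confinement). *Assume (5), and let $\theta_0,\dots,\theta_t\in\mathcal D$. If $h_s\ge0$ and $\sum_{s\le t}h_s\|\mathbf r_s\|\le200\sqrt N/\mu$, then $\theta_0-\sum_{s\le t}h_s\nabla\mathcal L(\theta_s)\in\mathcal D$.*

#### 3.1.3 FOLLOWING THE RESIDUAL

For GD it remains only to expand $\|\mathbf r_t-\eta\bar J\nabla\mathcal L(\theta_t)\|^2$ (Appendix D). For NAG we track the residual together with the momentum vector. With the Jacobian frozen, this pair evolves by the map in the next lemma, proved in Appendix E.

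**Lemma 3.9** (Contraction). *Let $0<q\le1$, $\beta=\frac{1-q}{1+q}$ and $q^2I\preceq AA^\top\preceq\frac54I$. Define $M(\mathbf r,\mathbf u)=(\mathbf r',\mathbf u')$ by*

$$\mathbf u'=\beta(\mathbf u-A^\top\mathbf r),\qquad \mathbf r'=\mathbf r+A(\mathbf u'-A^\top\mathbf r).$$

*There is a norm with $\frac14\|\xi\|\le\|\xi\|_*\le4\|\xi\|$ and $\|M\xi\|_*\le(1-q/4)\|\xi\|_*$ for all $\xi$.*

The equivalence constants do not depend on $q$, so NAG tolerates the same Jacobian shift as GD.

## 4 RESULTS FOR LOW-RANK RESPONSES

Suppose $Y$ has rank $r$, least nonzero singular value $\sigma_r$, and condition number $\kappa_Y=\|Y\|/\sigma_r$. The sketched initialization of [NLW] takes $V_0=(c_1Y\Phi,-c_1Y\Phi)$ with standard Gaussian $\Phi\in\mathbb R^{N\times m}$, and keeps $W_0$.

**Theorem 4.1** (Low-rank vector responses). *Use the sketched initialization, and assume (4) and (5) with $(n,c_1)$ replaced by $(n',c_1')=(r\kappa_Y^2,\,c_1\sigma_r)$. With probability at least $1-\delta$, the decay bounds of Theorems 3.1 and 3.2 hold for every admissible $L$, with $\mu=\lambda_{Nr}(K_0)$. If also $c_1\|Y\|/c_2\ge4\sqrt{\ell N/\Lambda}$, then $L=\lambda_1(K_0)$ is admissible, and NAG needs $O(\sqrt\kappa\,\kappa_Y\log\frac1\epsilon)$ iterations.*

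Training never leaves the column space of $Y$, so this is the previous problem with $r$ outputs and anisotropic Gaussian output weights. Appendix F gives the reduction.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Near-linear width comes from one comparison. The squared Jacobian shift is $\widetilde O(c_1^2Nn)$, while the least eigenvalue of the initial kernel is at least $\frac12c_1^2m\lambda$. Once the second dominates the first, GD and NAG with a stable step size converge at the rates of linear least squares. Lemma 3.7 makes no reference to the algorithm, so it may also be useful for stochastic methods, where confinement would need a new argument.

## REFERENCES

[NLW] *Convergence of near-linear width ReLU networks with unbalanced initialization.* Manuscript.

N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.

L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

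A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054, 2018.

K. Karhadkar, M. Murray and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

F. Liao and A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. *ALT*, 2024. arXiv:2306.08109.

X. Liu, Z. Pan and W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. *Knowledge-Based Systems*, 2022. arXiv:2107.01832.

A. Munteanu, S. Omlor, Z. Song and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802, 2022.

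S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019. arXiv:1812.10004.

S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020. arXiv:1902.04674.

Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. *ICML*, 2021. arXiv:2010.01618.

## A PROBABILITY TOOLS

**Proposition A.1** (Matrix Chernoff; a case of Theorem 1.1 in Tropp, 2012). *Let $M_1,\dots,M_m$ be independent random $k\times k$ matrices with $0\preceq M_i\preceq bI$ and $\mathbb EM_i=\omega I$. Then $\frac12\omega mI\preceq\sum_iM_i\preceq\frac32\omega mI$ except with probability at most $2k\,e^{-\omega m/(10b)}$.*

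## B PROOF FOR INITIALIZATION

*Proof of Lemma 3.6.* (a) Each entry is standard Gaussian, so this fails with probability at most $2m(n+N)e^{-\ell/2}$.

(b) Obtain $\tilde\phi_i$ from $\phi_i$ by zeroing the entries of absolute value above $\sqrt\ell$. By symmetry, $\mathbb E\tilde\phi_i\tilde\phi_i^\top=\omega I$, with $\omega\in[\frac12,1]$ because $\ell$ is large. Since $\|B(w)\|\le\operatorname{tr}B(w)\le N$, the matrices

$$M_i=\big(\overline K^{-1/2}B(\psi_i)\overline K^{-1/2}\big)\otimes\tilde\phi_i\tilde\phi_i^\top$$

have mean $\omega I$ and norm at most $\ell Nn/\lambda\le m/\ell^2$. Proposition A.1 gives $\frac m4I\preceq\sum_iM_i\preceq\frac{3m}2I$, except with probability $2Nne^{-\ell^2/20}$. Under (a) we have $\tilde\phi_i=\phi_i$. As $K_0=2c_1^2\sum_{i\le m}B(\psi_i)\otimes\phi_i\phi_i^\top$, part (b) follows.

(c) If $j\ne k$ and $x_j,x_k$ form the angle $\alpha$, then $\overline K_{jk}=\frac{\pi-\alpha}{2\pi}\cos\alpha$. Testing $\overline K$ on $e_j-e_k$ gives

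$$\lambda\le\frac12-\overline K_{jk}=\frac{1-\cos\alpha}{2}+\frac{\alpha\cos\alpha}{2\pi}\le\alpha.$$

Fix $j$. By this separation, at most two inputs $x_k$, including $x_j$, lie at angle less than $\lambda/2$ from $\pm x_j$. For these we use $\mathbb P(j,k\in F_i)\le\mathbb P(j\in F_i)\le\tau$. For any other $k$, the pair $(\psi_i^\top x_j,\psi_i^\top x_k)$ has density at most $1/(2\pi\sin\frac\lambda2)\le1/(2\lambda)$, so $\mathbb P(j,k\in F_i)\le2\tau^2/\lambda$. By (4),

$$\mathbb EZ_j\le m\Big(2\tau+\frac{2N\tau^2}{\lambda}\Big)=2\ell\sqrt N+\frac{2\ell^2N^2}{m\lambda}\le4\ell N.$$

Now $Z_j/N$ is a sum of independent variables in $[0,1]$, an interval on which $e^x\le1+2x$. Thus $\mathbb Ee^{Z_j/N}\le e^{8\ell}$, and Markov's inequality gives $\mathbb P(Z_j>9\ell N)\le e^{-\ell}$. Take a union bound over $j$.

Since $Nn\le m$, the three failure probabilities sum to at most $\delta$ when $C$ is large. $\square$

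## C PROOF FOR JACOBIAN SHIFT AND CONFINEMENT

### C.1 PROOF OF LEMMA 3.7

Let $\|z\|=1$, so that $\sum_j\|z_j\|\le\sqrt N$, and compare (1) at $\theta$ and at $\theta_0$. The $v_i$-block changes by at most $\rho\sqrt N$, because $\sigma$ is 1-Lipschitz. In the $w_i$-block, replacing $v_i$ by $v_{i,0}$ costs at most $\rho\sqrt N$. Replacing the indicators then costs at most $\|v_{i,0}\|\sum_{j\in F_i}\|z_j\|$, where $\|v_{i,0}\|^2\le c_1^2\ell n$. By Cauchy–Schwarz,

$$\begin{aligned}\|(J(\theta)-J_0)^\top z\|^2&\le\sum_{i=1}^{2m}\Big(3N\rho^2+2c_1^2\ell n\,|F_i|\sum_{j\in F_i}\|z_j\|^2\Big)\\&=6mN\rho^2+4c_1^2\ell n\sum_jZ_j\|z_j\|^2\ \le\ 42\,c_1^2\ell^2Nn.\end{aligned}$$

The last step uses $N\le m$ and Lemma 3.6(c). By (4) and (7), this is at most $84\mu/\ell\le\gamma^2\mu$.

For the second claim, let $\bar J$ be the average of $J$ over the segment from $\theta$ to $\theta'$, which lies in $\mathcal D$. Along the segment, each $w_i^\top x_j$ is affine, so it vanishes either at most once or identically. In both cases the continuous, piecewise polynomial function $\mathbf r$ has derivative $J\cdot(\theta'-\theta)$ outside finitely many points. Integrating proves the claim. $\square$

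### C.2 PROOF OF LEMMA 3.8

On $\mathcal D$, Lemma 3.6(a) and $\tau\le1$ give $|w_i^\top x_j|\le2c_2\sqrt\ell$ and $\|v_i\|\le2c_1\sqrt{\ell n}$. Hence, by (1),

$$\|\nabla_{v_i}\mathcal L(\theta_s)\|\le2c_2\sqrt{\ell N}\,\|\mathbf r_s\|,\qquad\|\nabla_{w_i}\mathcal L(\theta_s)\|\le2c_1\sqrt{\ell Nn}\,\|\mathbf r_s\|.$$

Put $\nu=\sqrt N/(c_1^2\lambda)$. By (7), $2\sqrt{\ell N}\cdot200\sqrt N/\mu\le800\,\tau\nu/\sqrt\ell\le\tau\nu$. The new point therefore satisfies

$$\|v_i-v_{i,0}\|\le\tau\nu c_2,\qquad\|w_i-w_{i,0}\|\le\tau\nu c_1\sqrt n.$$

The two conditions (5) say exactly that $\nu c_2\le c_1\sqrt n$ and $\nu c_1\sqrt n\le c_2$, and their product gives $\nu\le1$. These three inequalities place the point in $\mathcal D$. $\square$

## D PROOF FOR CONVERGENCE

*Proof of Theorem 3.1.* Suppose that $\theta_s\in\mathcal D$ and that the loss bound holds for all $s\le t$, as is the case for $t=0$. Then

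$$\sum_{s\le t}\eta\|\mathbf r_s\|\le\eta\sqrt N\sum_{s\ge0}(1-\eta\mu/4)^s=4\sqrt N/\mu,$$

so $\theta_{t+1}\in\mathcal D$ by Lemma 3.8. Let $g=J(\theta_t)^\top\mathbf r_t$. Lemma 3.7 gives $\mathbf r_{t+1}=\mathbf r_t-\eta\bar Jg$. Together with $\mu I\preceq J_0J_0^\top\preceq\frac54LI$, it also gives

$$\|g\|\ge(1-\gamma)\sqrt\mu\,\|\mathbf r_t\|,\qquad\|\bar J^\top\mathbf r_t-g\|\le2\gamma\sqrt\mu\,\|\mathbf r_t\|\le3\gamma\|g\|,\qquad\eta\|\bar J\|^2\le\tfrac54(1+\gamma)^2.$$

Expanding the square closes the induction:

$$\|\mathbf r_{t+1}\|^2\le\|\mathbf r_t\|^2-\eta\Big(2-6\gamma-\tfrac54(1+\gamma)^2\Big)\|g\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|\mathbf r_t\|^2.$$

Finally, (7) gives $\lambda_1(K_0)/\mu\le6\kappa$. Under (6) it also gives $\|G_0\|\le\frac18c_1^2m\Lambda\le\frac14\lambda_1(K_0)$, so $\lambda_1(K_0)$ is admissible. $\square$

## E PROOF FOR ACCELERATION

### E.1 PROOF OF LEMMA 3.9

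A singular value decomposition of $A$ splits $M$ into orthogonal blocks. We give each block a norm in which it contracts by a factor of at most $(1+q)^{-1/2}\le1-q/4$, and let $\|\cdot\|_*^2$ be the sum of the squared block norms. On $\{0\}\times\ker A$, the map is multiplication by $\beta\le(1+q)^{-1}$, so the Euclidean norm works.

Every other block acts on a scalar pair $(r,u)$ and has a singular value $a$ with $q^2\le a^2\le\frac54$. Put

$$z=r-au,\qquad p=u+qr/a,\qquad h=1-a^2,\qquad b=a-q^2/a\in[0,a].$$

Substitution gives $z'=hr$ and $p'=(1-q)p-br$. Since $(1+q)r=z+ap$,

$$(1+q)z'=hz+ahp,\qquad(1+q)p'=-bz+hp.$$

If $a\le1$, use the norm $\|(z,p)\|$. We have

$$(1+q)^2(z'^2+p'^2)=(h^2+b^2)z^2+h^2(1+a^2)p^2+2h(q^2/a-a^3)zp.$$

The first two coefficients are at most $h^2+a^2=1-a^2h$, and $|h(q^2/a-a^3)|\le q+a^2h$. The right side is thus at most $(1+q)(z^2+p^2)$, as required.

If $a>1$, use the norm $\|(2z,p)\|$. Now $|h|\le\frac14$, and the matrix taking $(2z,p)$ to $(1+q)(2z',p')$ has squared Frobenius norm $2h^2+4a^2h^2+b^2/4\le\frac34$.

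In either case, the change of coordinates from $(r,u)$ is a $2\times2$ matrix with determinant at least 1 and Frobenius norm at most 4. It and its inverse therefore have norm at most 4. $\square$

### E.2 PROOF OF THEOREM 3.2

Put $A=\sqrt\eta J_0$, which satisfies the hypothesis of Lemma 3.9. Define $g_t=\sqrt\eta\,\nabla\mathcal L(\theta_t)$ and $\mathbf u_t=(\theta_t-\theta_{t-1})/\sqrt\eta+g_{t-1}$. Then (2) becomes

$$\mathbf u_0=g_0,\qquad\mathbf u_{t+1}=\beta(\mathbf u_t-g_t),\qquad\theta_{t+1}=\theta_t+\sqrt\eta\,(\mathbf u_{t+1}-g_t).$$

Unrolling from $\mathbf u_1=0$ shows that $\theta_{t+1}=\theta_0-\sum_{s\le t}h_s\nabla\mathcal L(\theta_s)$ with $0\le h_s\le\eta/(1-\beta)\le\eta/q$.

Let $\xi_t=(\mathbf r_t,\mathbf u_t)$, so that $\|\xi_0\|\le\frac32\|\mathbf r_0\|$. Suppose that $\theta_s\in\mathcal D$ and $\|\xi_s\|_*\le(1-q/8)^s\|\xi_0\|_*$ for all $s\le t$. Norm equivalence gives the claimed bound $\|\mathbf r_s\|\le24(1-q/8)^s\|\mathbf r_0\|$. It follows that

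$$\sum_{s\le t}h_s\|\mathbf r_s\|\le192\,\eta\sqrt N/q^2=192\sqrt N/\mu,$$

so $\theta_{t+1}\in\mathcal D$ by Lemma 3.8.

By Lemma 3.7, $g_t=A^\top\mathbf r_t+e$ and $\mathbf r_{t+1}=\mathbf r_t+(A+E)(\mathbf u_{t+1}-g_t)$, with $\|e\|\le\gamma q\|\mathbf r_t\|$ and $\|E\|\le\gamma q$. Therefore

$$\xi_{t+1}-M\xi_t=\big(E(\mathbf u_{t+1}-g_t)-(1+\beta)Ae,\ -\beta e\big).$$

Here $\|A\|\le1.2$ and $\|\mathbf u_{t+1}-g_t\|\le\|\mathbf u_t\|+2\|g_t\|\le3.4\|\xi_t\|$, so this vector has norm at most $7\gamma q\|\xi_t\|$. Lemma 3.9 now closes the induction:

$$\|\xi_{t+1}\|_*\le(1-q/4+112\gamma q)\|\xi_t\|_*\le(1-q/8)\|\xi_t\|_*.$$

For $L=\lambda_1(K_0)$ we have $q\ge(6\kappa)^{-1/2}$, which gives the iteration count. $\square$

## F PROOF FOR LOW-RANK RESPONSES

*Proof of Theorem 4.1.* Let $Y=U\Sigma Q^\top$ be a thin singular value decomposition. If every $v_i$ lies in the column space of $U$, then so does every block of the residual and, by (1), every $\nabla_{v_i}\mathcal L$. All iterates thus have this property. The isometry $V\mapsto U^\top V$ identifies them with the iterates for the $r$-dimensional responses $U^\top Y$.

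In that problem the initial output weights are $\pm c_1'D\phi_i'$. Here $\phi_i'=Q^\top\phi_i$ is standard Gaussian in $\mathbb R^r$, and $D=\Sigma/\sigma_r$ satisfies $I\preceq D\preceq\kappa_YI$. Apply Lemma 3.6 to the pairs $(\phi_i',\psi_i)$ and conjugate part (b) by $I\otimes D$. This gives

$$\|v_{i,0}\|\le c_1'\sqrt{\ell n'},\qquad\tfrac12c_1'^2m\,\overline K\otimes D^2\preceq K_0\preceq3c_1'^2m\,\overline K\otimes D^2,$$

where the reduced $K_0$ has the same nonzero eigenvalues as the original one. In particular, $\mu\ge\frac12c_1'^2m\lambda$.

Lemmas 3.7 and 3.8 use the initial output weights only through these bounds on $\|v_{i,0}\|$ and $\mu$. They therefore hold with $(n',c_1')$, and so do both inductions. Finally, $\lambda_1(K_0)/\mu\le6\kappa\kappa_Y^2$, and the ratio condition gives $\|G_0\|\le\frac18c_1^2\|Y\|^2m\Lambda\le\frac14\lambda_1(K_0)$. $\square$

## G PROOF FOR NECESSITY OF THE RATIO CONDITION

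*Proof of Proposition 3.3.* The independent variables $\zeta_i=\frac1N\sum_j\sigma(\psi_i^\top x_j)$ have mean $(2\pi)^{-1/2}$ and variance at most $\frac12$. By Chebyshev's inequality, their average is at least $\frac14$ except with probability $23/m$. Fix $\Phi,\Psi$ for which this holds, the conclusions of Lemma 3.6 hold, and no $\psi_i^\top x_j$ vanishes. This event does not depend on $c_1$ and has probability at least $1-\delta-23/m$.

With $c_1/c_2$ fixed, $S=\eta H_0$ and $\beta$ do not depend on $c_1$ either. We have $\|\mathbf r_0\|^2=N$ and

$$\mathbf r_0^\top G_0\mathbf r_0=2c_2^2N^2\sum_i\zeta_i^2\ge\tfrac18c_2^2N^2m.$$

By (7), $\mathbf r_0^\top S\mathbf r_0/N\ge c_2^2N/(24c_1^2\Lambda)>3$.

Let $c_1\to\infty$. Since $\eta=\Theta(c_1^{-2})$ and $\|J_0\|=\Theta(c_1)$, induction on $t\le T$ gives $\theta_t-\theta_0=O(1/c_1)$ and $\mathbf r_t=O(1)$. For large $c_1$, no activation changes within that distance of $\theta_0$, and $J-J_0=O(1/c_1)$ there. Hence $\mathbf r_t$ converges to the solution of

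$$\hat{\mathbf r}_{t+1}=(I-S)\big((1+\beta)\hat{\mathbf r}_t-\beta\hat{\mathbf r}_{t-1}\big),\qquad\hat{\mathbf r}_{-1}=\hat{\mathbf r}_0=\mathbf r_0.$$

Along an eigenvector of $S$ with eigenvalue $s>1$, the coordinate alternates in sign, and each step multiplies its magnitude by at least $s-1$. Jensen's inequality for the convex function $s\mapsto\max(s-1,0)^{2t}$ therefore gives

$$\|\hat{\mathbf r}_t\|^2\ge\big(\mathbf r_0^\top S\mathbf r_0/N-1\big)^{2t}\|\mathbf r_0\|^2\ge4^t\|\mathbf r_0\|^2\qquad(t\ge1).$$

Thus $\mathcal L(\theta_t)\ge2\mathcal L(\theta_0)$ for $1\le t\le T$ once $c_1$ is large. Fatou's lemma completes the proof. $\square$
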